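# Support-free asymptotic theory for testing $k$-monotonicity in discrete distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest $k$-th order difference of the empirical probability mass function (p.m.f.) is a natural statistic for testing whether a discrete distribution is $k$-monotone. Balabdaoui and Di Noia (2024) found its limit law, and calibrated a test from it, for a fixed p.m.f. with finite support. In this paper, we treat all p.m.f.s on the integers at once. We show that, at thresholds below $-2^k\tau$, the law of the statistic is within $C\log^2(e/\tau)/(\tau\sqrt n)$ of that of a Gaussian minimum, with $C$ absolute, and that this order is exact. We then study the worst-case size of the test over the whole null hypothesis, sparse samples included. The answer depends on $k$ modulo 4. If $k\not\equiv2\pmod 4$, the size tends to the nominal level once the observed violation is required to exceed a number of counts that diverges, however slowly. If $k\equiv2\pmod4$, which includes convexity, the size of the original test tends to one, and the critical order of this margin is $\log^2n$.

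## 1 Introduction

### 1.1 Background

Monotonicity, convexity and, more generally, $k$-monotonicity are common assumptions for count data, notably in the estimation of species richness. Tests of these assumptions were proposed by Balabdaoui et al. (2018) and Giguelay and Huet (2018). Balabdaoui and Di Noia (2024) proved that the smallest $k$-th difference of the empirical p.m.f., centred and rescaled, converges to a minimum of Gaussian variables. They combined this theorem with a selection of the knots to obtain a less conservative test.

Their theory fixes a finitely supported p.m.f., so that every cell is eventually observed many times. Abundance data are often far from this situation: one of their datasets has 174 observations and a range of 65 values. We therefore ask what remains true when the support is unrestricted and the p.m.f. may change with the sample size $n$.

### 1.2 Contributions

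We obtain the following results.

1. We strengthen Theorem 1 of Balabdaoui and Di Noia (2024) to a Berry–Esseen inequality for every p.m.f. on $\mathbb Z$. It has rate $n^{-1/2}$, with no factor $\log n$ and no condition on the support, the tails or the smallest mass.
2. We prove a matching lower bound for every $k$, including the dependence on the threshold.
3. We derive the limit law for infinite supports. It can differ from the one for finite supports.
4. We show that the knot-selection test, with an arbitrarily slowly growing margin, is asymptotically valid uniformly over all $k$-monotone p.m.f.s if and only if $k\not\equiv2\pmod4$. For the remaining $k$ we find the order of the margin that is needed.

Related work is discussed in Section 3.3.

### 1.3 Organisation of the paper

Section 2 contains the Gaussian approximation and its optimality. Section 3 is devoted to the test. All proofs are collected in Section 4, and Section 5 concludes.

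## 2 Asymptotics for $k$-monotonicity sample statistics on arbitrary supports

Let $k\ge1$ and let $p$ be a p.m.f. on $\mathbb Z$. Denote by $m\ge-\infty$ and $M\le\infty$ the infimum and supremum of its support. Put $\mathcal S=[m,M]\cap\mathbb Z$ and $\mathcal S_k=[m,M-k]\cap\mathbb Z$, and assume $\mathcal S_k\neq\emptyset$. We allow $p$ to vanish inside $\mathcal S$. Write
$$\nabla^kp(j)=\sum_{l=0}^ka_l\,p(j+l),\qquad a_l=(-1)^l\binom kl .$$

**Definition 1.** The p.m.f. $p$ is *$k$-monotone* if $\rho_k:=\inf_{j\in\mathcal S_k}\nabla^kp(j)\ge0$. For $h\in\mathbb R$ we set $I_h=\{j\in\mathcal S_k:\nabla^kp(j)=h\}$.

For finite $\mathcal S$ this is the definition of Balabdaoui and Di Noia (2024), whose notation we keep. Let $X_1,\dots,X_n$ be i.i.d. from $p$, with empirical p.m.f. $\widehat p_n$, and let $\widehat{\mathcal S}_{k,n}=\{X_{(1)},\dots,X_{(n)}-k\}$. With $\min\emptyset=+\infty$, define
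$$\widehat\rho_{k,n}=\min_{j\in\widehat{\mathcal S}_{k,n}}\nabla^k\widehat p_n(j),\qquad T_{k,n}=\sqrt n(\widehat\rho_{k,n}-\rho_k).$$
Let $(Z_j)$ be a centred Gaussian family, independent of the sample, with the covariance of $(\nabla^k\mathbf 1_{\{X_1=j\}})$. Its variances $\sigma_j^2$ satisfy $\sum_j\sigma_j^2\le\sum_la_l^2\le4^k$. We compare $T_{k,n}$ with
$$W_{k,n}=\min_{j\in\widehat{\mathcal S}_{k,n}}(Z_j+\mu_{j,n}),\qquad\mu_{j,n}=\sqrt n\,(\nabla^kp(j)-\rho_k)\ge0 .$$
We keep the drifts and the empirical range because neither stabilises uniformly in $p$: a drift can be of order one, and an end point can have mass of order $1/n$. Finally, put
$$\Delta_n(\tau)=\frac{\log^2(e/\tau)}{\tau\sqrt n},\qquad\tau\in(0,1].$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $k$, $n$, $p$ and $\tau\in(0,1]$,*
$$|P(T_{k,n}<t)-P(W_{k,n}<t)|\le C\Delta_n(\tau)$$
*for every $t\le-2^k\tau$. More generally, this holds for every $t$ such that $\max(\mu_{j,n}-t,\sigma_j)\ge2^k\tau$ for all $j\in\mathcal S_k$.*

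The next theorem shows that the order of the bound is exact.

**Theorem 2.** *For every $k$ there are $c_k,\tau_k,n_k>0$ such that, for all $n\ge n_k$ and $0<\tau\le\tau_k$,*
$$\sup_p\ \sup_{t\le-2^k\tau}|P(T_{k,n}<t)-P(W_{k,n}<t)|\ge c_k\min\{1,\Delta_n(\tau)\}.$$

For a fixed p.m.f. we obtain the following.

**Corollary 1.** *Let $p$ be fixed and positive on $\mathcal S$.*

1. *If $\mathcal S$ is finite or $\rho_k<0$, then*
$$\sup_{t\in\mathbb R}\Big|P(T_{k,n}<t)-P\Big(\min_{j\in I_{\rho_k}}Z_j<t\Big)\Big|=O(n^{-1/2}).$$
2. *Otherwise $\rho_k=0$ and $T_{k,n}\wedge0\overset d\to W_0:=0\wedge\inf_{j\in I_0}Z_j$. If moreover $M=\infty$ and $\log p(j+1)/\log p(j)\to1$ as $j\to\infty$, then $T_{k,n}\overset d\to W_0$.*

Point 1 contains Theorem 1 of Balabdaoui and Di Noia (2024), now with a rate.

**Example 1.** Let $k=1$ and let $p$ be the untruncated Poisson p.m.f. with mean 1. Then $I_0=\{0\}$. The limit of $T_{1,n}$ is $0\wedge Z_0$, whereas the finite-support formula would give $Z_0$.

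## 3 Asymptotic tests for $k$-monotonicity

### 3.1 Test statistic and calibration

Fix $k$ and $\alpha\in(0,1/2)$. We test $H_0^{(k)}:\rho_k\ge0$ with $\widehat T_{k,n}=\sqrt n\,\widehat\rho_{k,n}$. Given the sample, define $(\widehat Z_j)$ and $\widehat\sigma_j$ like $(Z_j)$ and $\sigma_j$, with $\widehat p_n$ in place of $p$. With $z_n=\Phi^{-1}(1-1/n)$, the selected non-knots are
$$\widehat I_{0,n}=\{j\in\widehat{\mathcal S}_{k,n}:\sqrt n\,\nabla^k\widehat p_n(j)\le z_n\widehat\sigma_j\}.$$
Let $\widehat t_{\alpha,n}$ be the conditional $\alpha$-quantile of $\min_{j\in\widehat I_{0,n}}\widehat Z_j$, or $0$ if $\widehat I_{0,n}=\emptyset$. For a *margin* $x\ge0$, consider the rejection event
$$C_{k,n}(\alpha,x)=\big\{\widehat T_{k,n}<\widehat t_{\alpha,n}\ \text{ and }\ n\widehat\rho_{k,n}<-x\big\}.$$
The test of Balabdaoui and Di Noia (2024) is the case $x=0$. A positive margin only asks that the violation exceed $x$ counts.

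**Proposition 1.** *Let $p$ be fixed and positive on $\mathcal S$, and let $0\le x_n=o(\sqrt n)$.*

1. *If $p$ satisfies $H_0^{(k)}$ and $I_0\ne\emptyset$, then $P(C_{k,n}(\alpha,x_n))\to\alpha$. Moreover, the tests with margins $x_n$ and $0$ agree with probability tending to one.*
2. *If $\rho_k<0$, then $P(C_{k,n}(\alpha,x_n))\to1$.*

In particular, the margin costs no asymptotic power against alternatives contiguous to a null as in point 1.

### 3.2 Uniform validity

Define the size
$$\alpha_{k,n}(x)=\sup_pP(C_{k,n}(\alpha,x)),$$
where the supremum runs over *all* $k$-monotone p.m.f.s on $\mathbb Z$.

**Theorem 3.** *Let $0\le x_n=o(\sqrt n)$.*

1. *If $k\not\equiv2\pmod4$ and $x_n\to\infty$, then $\alpha_{k,n}(x_n)\to\alpha$.*
2. *If $k\equiv2\pmod4$ and $x_n/\log^2n\to\infty$, then $\alpha_{k,n}(x_n)\to\alpha$.*
3. *If $k\equiv2\pmod4$ and $x_n/\log^2n\to0$, in particular if $x_n=0$, then $\alpha_{k,n}(x_n)\to1$.*

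The dichotomy has the following origin. A $k$-monotone p.m.f. is nearly flat around most of its points. On a flat stretch, the $k$-th difference of independent Poisson counts is symmetric for odd $k$, skewed to the right for $k\equiv0\pmod 4$, and skewed to the left for $k\equiv2\pmod4$. A Gaussian variable with estimated variance has a heavy enough left tail in the first two cases, but not in the third.

**Remark 1.** The margin cannot simply be removed in point 1. Take $k=1$, $\alpha=0.16$, $p(1)=p(2)=1/(2n)$ and $p(0)=1-1/n$. Since $\Phi^{-1}(0.84)<1$, the original test rejects when the value 1 is absent and the value 2 occurs once. The probability of this event tends to $1/(2e)>0.18$.

### 3.3 Comparison with earlier work

For a deterministic index set, qualitative limits like those of Corollary 1 follow from the directional delta method; see Cárcamo et al. (2020). Lopes et al. (2020) obtained the rate $n^{-1/2+\eta}$, for any $\eta>0$, for maxima with polynomially decaying variances, including multinomial maxima. Chernozhukov et al. (2026) give sharp Gaussian approximations over finite-dimensional rectangles without covariance restrictions.

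Theorem 1 is close in spirit to these two quantitative results. Its particular features are that there are infinitely many coordinates with vanishing variances, that the index set depends on the sample, and that neither a dimension nor $\log n$ enters the bound. The use of Cramér's theorem to show that such approximations break down, as in Theorem 2 and point 3 of Theorem 3, is a known device; see Fang and Koike (2021).

Knot selection is a form of moment selection (Andrews and Soares, 2010). Its uniform validity for many inequalities was studied by Chernozhukov et al. (2019), under conditions which make each coordinate approximately normal. Point 1 of Theorem 3 is not a Gaussian approximation result. It covers cells with bounded or vanishing expected counts, and thresholds at which the bound of Theorem 1 is void. For $k=1$, Wang and Ramdas (2026) construct valid sequential tests on unbounded supports by a different method, based on e-values.

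## 4 Proofs

The constants $c,C>0$ are absolute in Lemmas 1–3 and in the proof of Theorem 1. Elsewhere they may depend on $k$. We write $L=\log(e/\tau)$, $\bar\Phi=1-\Phi$ and $b=\max_{l\text{ odd}}\binom kl$. We call $\{j,\dots,j+k\}$ the *window* $j$.

We shall condition on the range of the sample as follows. Generate $X_i$ from i.i.d. uniform variables $U_i$ by the quantile transform. Put $\mathcal E=(U_{(1)},U_{(n)})$ and $\delta=1-U_{(n)}+U_{(1)}$. Then $\delta\sim\mathrm{Beta}(2,n-1)$, so $\operatorname E(n\delta)^5\le720$. Given $\mathcal E$, the set $\widehat{\mathcal S}_{k,n}$ is fixed, and the sample consists of $X_{(1)}$, $X_{(n)}$ and $n-2$ independent draws from a finitely supported p.m.f. $p'$. Moreover,
$$p=(1-\delta)p'+\delta p'',\tag{1}$$
where the p.m.f. $p''$ vanishes strictly between $X_{(1)}$ and $X_{(n)}$.

### Lemmas

The first lemma is an inequality of Tusnády type.

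**Lemma 1.** *Let $\xi\sim\mathcal N(0,1)$, let $B$ be the $\mathrm{Bin}(n,q)$ quantile transform of $\Phi(\xi)$, where $0<q<1$, and put $A=\sqrt{1+\xi^2}$. Then*
$$|B-nq-\sqrt{nq(1-q)}\,\xi|\le A^2,\qquad|\sqrt B-\sqrt{nq}|\le2A.$$
*The same bounds hold with $(n-B,1-q,-\xi)$ in place of $(B,q,\xi)$.*

*Proof.* The case $n=0$ is trivial. Let $H$ be the binary relative entropy and $g(y)=\operatorname{sgn}(y-nq)\sqrt{2nH(y/n,q)}$ on $[0,n]$. Zubkov and Serov (2013) prove that
$$\Phi(g(i))\le P(B\le i)\le\Phi(g(i+1)),\qquad0\le i<n.$$
(Their two extreme bounds are $(1-q)^n$ and $1-q^n$. These imply the stated ones because $\bar\Phi(u)\le e^{-u^2/2}$ for $u\ge0$.) Let $y=g^{-1}(\xi)$, or the corresponding end of $[0,n]$ if $\xi$ is outside the range of $g$. Then $|B-y|\le1$.

Put $D=y-nq$ and $s^2=nq(1-q)$. If $g(y)=\xi$, Taylor's formula gives $D=\tilde s\xi$, where $\tilde s^2=n\tilde q(1-\tilde q)$ and $\tilde q$ lies between $q$ and $y/n$. Thus $|\tilde s^2-s^2|\le|D|$, so $|\tilde s-s|\le|\xi|$ and $|D-s\xi|\le\xi^2$. If $\xi>g(n)$, then $s^2\le D=n(1-q)\le g(n)^2/2$. Hence $D$ and $s\xi$ both lie in $[0,\xi^2]$. The case $\xi<g(0)$ is symmetric. This proves the first bound, which is invariant under the stated substitution.

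It follows that $d=|\sqrt B-\sqrt{nq}|$, if positive, satisfies $d\le A+A^2/d$. Hence $d\le2A$. ∎

For a standard Gaussian vector $\xi$, a *unit form* is a variable $Q=\xi^\top\Lambda\xi$ with $\Lambda$ positive semidefinite of trace at most one. Averages of unit forms are unit forms. Since $1-v/2\ge2^{-v}$ on $[0,1]$, we have $\operatorname Ee^{Q/4}\le\sqrt2$.

The next lemma runs the conditional quantile construction of Komlós et al. (1975) on the tree of Huffman (1952).

**Lemma 2.** *Let $p$ be finitely supported. From one standard Gaussian vector $\xi$ we can construct $N\sim\mathrm{Mult}(n,p)$, linear forms $G_i$ with covariance $\operatorname{diag}(p)-pp^\top$, and unit forms $Q_i$, such that*
$$|N_i-np(i)-\sqrt n\,G_i|\le C(1+Q_i)\quad\text{for all }i.$$

*Proof.* Build a binary tree on the cells of positive mass by repeatedly merging the two lightest blocks. When a node is merged with its sibling, all other blocks are at least as heavy as that node. The sibling of its parent is a union of such blocks. Hence every node has at most half the mass of its grandparent.

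At the root put $N=n$ and $G=0$. Give each internal node $v$ its own coordinate $\xi_v$, and let $q$ be the fraction of $p(v)$ carried by its first child. That child receives the $\mathrm{Bin}(N_v,q)$ quantile transform of $\Phi(\xi_v)$, and the Gaussian value $qG_v+\sqrt{p(v)q(1-q)}\,\xi_v$. The second child receives the remainders. These are the successive conditional laws of the multinomial and of the Brownian bridge increments, so the leaves have the required laws.

Follow the path $v_0,\dots,v_h=i$ from the root. Put $q_l=p(v_{l+1})/p(v_l)$, $A_l^2=1+\xi_{v_l}^2$, and
$$d_l=|\sqrt{N_{v_l}}-\sqrt{np(v_l)}|,\qquad r_l=|N_{v_l}-np(v_l)-\sqrt n\,G_{v_l}|.$$
Then $d_0=r_0=0$, and Lemma 1 gives
$$d_{l+1}\le\sqrt{q_l}\,d_l+2A_l,\qquad r_{l+1}\le q_lr_l+A_l^2+d_lA_l.$$
Let $\gamma=2^{-1/4}$. Since $q_lq_{l+1}\le1/2$, the first recursion and the Cauchy–Schwarz inequality give $d_l^2\le C\sum_{s<l}\gamma^{l-s}A_s^2$. The second then gives
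$$r_h\le C\sum_{l<h}\gamma^{2(h-l)}(A_l^2+d_l^2)\le C\sum_{l<h}\gamma^{h-l}A_l^2,$$
which is a bound of the required form. ∎

The coupling error is unbounded and depends on $\xi$. Truncating it would cost a factor $\log n$, which the next lemma avoids.

**Lemma 3.** *Let $\tau\in(0,1]$, $\epsilon>0$ and let $J$ be finite. Let $Y_j$, $j\in J$, be linear forms in $\xi$ with variances $s_j^2$, where $\sum s_j^2\le1$. Suppose that $|Y_j'-Y_j|\le\epsilon(1+Q_j)$ for unit forms $Q_j$, and that $t_j\vee s_j\ge\tau$. Then*
$$|P(Y'_j\le t_j\ \forall j)-P(Y_j\le t_j\ \forall j)|\le C(1+\epsilon^4|J|)\,\epsilon L^2/\tau .$$

*Proof.* We may assume $y:=\tau/\epsilon\ge4L^2$. For $s_j>0$ put $\zeta_j=Y_j/s_j$. Decomposing $\xi$ along $\zeta_j$ shows that any unit form satisfies $Q\le2\zeta_j^2+2Q'$, with $Q'$ a unit form independent of $\zeta_j$. Thus $e^{Q/8+\zeta_j^2/4}\le e^{Q'/4}e^{\zeta_j^2/2}$. Integrating this over $\{|Y_j-t_j|\le h\}$ gives
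$$P(|Y_j-t_j|\le h,\ Q\ge a,\ \zeta_j^2\ge a')\le\frac{2h}{s_j}\,e^{-a/8-a'/4}.\tag{2}$$

Let $s_*=\tau/(8\sqrt L)$ and $J_1=\{j:s_j\ge s_*\}$, so that $|J_1|\le64e^{3L}$. Put $H=\max_{J_1}(Y_j-t_j)$. The two events in the lemma can differ only if $|H|\le\epsilon(1+\max_{J_1}Q_i)$, or if $|Y_j-t_j|\le\epsilon(1+Q_j)$ for some $j\notin J_1$.

Consider the first possibility, which is absent if $J_1=\emptyset$. Nazarov's inequality (Chernozhukov et al., 2017, Theorem 1) states that, when all standard deviations are at least $s_*$,
$$P(|H|\le h)\le(2h/s_*)\big(\sqrt{2\log|J_1|}+2\big).$$
Let $a_*=\lceil96L\rceil$. Splitting according to the integer part of $\max_{J_1}Q_i$ and using (2), the first possibility has probability at most
$$P(|H|\le\epsilon(1+a_*))+|J_1|^2\sum_{a\ge a_*}\frac{2\epsilon(a+2)}{s_*}e^{-a/8}\le C\epsilon L^2/\tau .$$

Now let $j\notin J_1$, so that $t_j\ge\tau$. As $1/\epsilon\le ye^{\sqrt y}$, we have
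$$P(\epsilon(1+Q_j)>\tau/2)\le\sqrt2e^{-y/16}\le C\epsilon^4/y.$$
Outside this event, the second possibility forces $Y_j\ge\tau/2$, and so $s_j>0$. Put $u=\tau^2/s_j^2>64L$. Summing (2) over the integer part of $Q_j$ bounds the remaining probability by
$$C(\epsilon/\tau)\sqrt u\,e^{-u/16}\le C(\epsilon/\tau)u^{-1}e^{-2L}\le C(\epsilon/\tau)s_j^2 .$$
Summing over $j$ concludes the proof. ∎

The last lemma records a classical property of the sums of Dixon and de Bruijn.

**Lemma 4.** *If $k\not\equiv2\pmod4$, then $\sum_l\sinh(\theta a_l)\ge0$ for all $\theta\ge0$. If $k\equiv2\pmod4$, then $\sum_la_l^3<0$.*

*Proof.* For odd $k$ we have $a_{k-l}=-a_l$. Let $k$ be even and $s\ge3$ odd. The $s$-fold normalised circular convolution of $(2\cos(t/2))^k$ is strictly positive, and its Fourier coefficients are $\binom k{k/2+i}^s$. Its value at $t=\pi$ is $(-1)^{k/2}\sum_la_l^s$. Since $\sum_l a_l=0$, both claims follow. ∎

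### Proof of Theorem 1

We may assume $x:=\tau\sqrt n\ge3L^2$. Let $f_j(j+l)=-2^{-k}a_l$ for $0\le l\le k$, and $f_j=0$ elsewhere. Put $v_j=\operatorname Ef_j(X_1)^2$. Then $\sum_jv_j\le1$ and $\sum_i|f_j(i)|=1$, so two values of $f_j$ differ by at most one. Set
$$Y_j'=\sqrt n\sum_if_j(i)(\widehat p_n(i)-p(i)),\qquad Y_j=-2^{-k}Z_j,\qquad t_j=2^{-k}(\mu_{j,n}-t).$$
Then $T_{k,n}\ge t$ means that $Y'_j\le t_j$ for all $j\in\widehat{\mathcal S}_{k,n}$, and likewise for $W_{k,n}$ and $Y_j$. With $s_j=2^{-k}\sigma_j\le\sqrt{v_j}$, the hypothesis reads $t_j\vee s_j\ge\tau$.

If $v_j\le n^{-2}$, then $s_j<\tau$ and so $t_j\ge\tau$. Bennett's inequality and the fourth moment give
$$P(Y_j'>\tau)\le(env_j/x)^x\le v_j/n,\qquad P(Y_j>\tau)\le3v_j/x^4 .$$
Deleting all these indices therefore costs at most $C/x$. At most $n^2$ indices remain.

Condition on $\mathcal E$, and apply Lemma 2 to the $n-2$ draws from $p'$. With $G_j'=\sum_if_j(i)G_i$ and suitable unit forms $Q_j$, (1) yields
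$$|Y_j'-\sqrt{1-2/n}\,G_j'|\le n^{-1/2}\{2+n\delta+C(1+Q_j)\}.$$
By (1), the covariance matrix of $(f_j)$ under $p$ exceeds $1-\delta$ times that under $p'$ by a positive semidefinite matrix with diagonal at most $\delta$. After enlarging $\xi$, we can thus realise $Y_j=\sqrt{1-\delta}\,G'_j+G''_j$, where $G''$ is an independent Gaussian vector with variances at most $\delta$.

The linear form $Y_j-\sqrt{1-2/n}\,G_j'$ has standard deviation at most $2/n+\delta+\sqrt\delta\le C(1+n\delta)/\sqrt n$. Since $|\zeta|\le1+\zeta^2$, Lemma 3 applies with $\epsilon=C(1+n\delta)/\sqrt n$. The two conditional probabilities therefore differ by at most $C(1+n\delta)^5\Delta_n(\tau)$. Taking expectations completes the proof. ∎

### Proof of Theorem 2

The left-hand side does not increase with $\tau$, and $\Delta_n$ is continuous and decreasing. It is therefore enough to consider $\Delta:=\Delta_n(\tau)\le1$. All limits below are taken as $\tau\to0$, uniformly in such $n$. Put
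$$d=\lceil\tau^{-1/2}\rceil,\qquad\bar\Phi(z)=1/d,\qquad\lambda=\lceil4^kn\tau^2/z^2\rceil,\qquad q=\lambda/n.$$
Then $z^2\sim L$, $\lambda\ge L^3$, $z^3/\sqrt\lambda\sim2^{-k}\Delta$, $d\sqrt q\to0$ and $d/\sqrt n=o(\Delta)$.

Let $p$ put mass $q$ at $(k+1)i$ for $1\le i\le d$, mass $q/2$ at $(k+1)(d+1)$, and the rest at $0$. Each window contains exactly one atom, and $\rho_k=-bq$. Take $t=-bz\sqrt q\le-2^k\tau$.

For $j\notin I_{\rho_k}$, the gap $\nabla^kp(j)-\rho_k$ is at least the mass of the atom in window $j$. By Bernstein's inequality and the Gaussian tail bound, we may ignore these windows, and the event $\widehat{\mathcal S}_{k,n}\ne\mathcal S_k$, at a cost $Cde^{-c\lambda}=o(\Delta)$. It remains to compare
$$P_1=P\Big(\max_{i\le d}N_i\le\lambda+z\sqrt\lambda\Big),\qquad P_2=P\Big(\max_{i\le d}G_i\le z\sqrt q\Big).$$
Here the $N_i$ are the counts of the $d$ atoms, and the $G_i$ are the corresponding Brownian bridge increments.

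The vector $(N_i)$ has the law of independent Poisson variables conditioned on the grand total (Levin, 1981). Likewise $(G_i)$ has the law of conditioned independent Gaussian variables. Let $F_\lambda$ be the standardised $\mathrm{Poi}(\lambda)$ distribution function, $\vartheta=1-dq$, and $g(v)=\vartheta^{-1/2}e^{-v^2/(2\vartheta)}$. The local limit theorem states that $\sqrt{2\pi\mu}\,P(\mathrm{Poi}(\mu)=i)=e^{-(i-\mu)^2/(2\mu)}+O(\mu^{-1/2})$ uniformly in $i$. Bayes' formula then gives
$$P_1=F_\lambda(z)^d\Big\{\operatorname Eg\Big(\sqrt q\sum_{i\le d}\eta_i\Big)+O(n^{-1/2})\Big\},\qquad P_2=\Phi(z)^d\operatorname Eg\Big(\sqrt q\sum_{i\le d}\eta'_i\Big),$$
where the $\eta_i$ and $\eta_i'$ are i.i.d. from $F_\lambda$ and $\Phi$ respectively, conditioned on $(-\infty,z]$.

The non-uniform Berry–Esseen bound is $|F_\lambda(v)-\Phi(v)|\le C\lambda^{-1/2}(1+|v|)^{-3}$. It gives $\operatorname E|\eta_i-\eta_i'|\le C\lambda^{-1/2}$ under the quantile coupling. As $g$ is Lipschitz, the two expectations differ by $O(d/\sqrt n)=o(\Delta)$. Both tend to one because $d\sqrt q\to0$.

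Finally, Cramér's theorem (Petrov, 1975, Chapter VIII) gives
$$1-F_\lambda(z)=\bar\Phi(z)\exp\Big\{\frac{z^3}{6\sqrt\lambda}+O\Big(\frac z{\sqrt\lambda}+\frac{z^4}\lambda\Big)\Big\}\ge\frac{1+c\Delta}d .$$
Hence $F_\lambda(z)^d\le e^{-c\Delta}\Phi(z)^d$. Since $\Phi(z)^d\ge1/4$, we conclude that $P_2-P_1\ge c\Delta$. ∎

### Proof of Corollary 1

1\. Since $\nabla^kp(j)\to0$ as $|j|\to\infty$, the set $I=I_{\rho_k}$ is finite and non-empty, and $\mu_{j,n}\ge2g\sqrt n$ off $I$ for some $g>0$. Positivity of $p$ gives $\sigma_j>0$. For large $n$, Theorem 1 applies to all $t\le g\sqrt n$ with $\tau=2^{-k}\min_I\sigma_j$. Moreover, $P(I\not\subset\widehat{\mathcal S}_{k,n})$ is exponentially small, and $P(\sup_j|Z_j|\ge g\sqrt n)\le4^k/(g^2n)$. This proves the claim for $t\le g\sqrt n$. Larger $t$ follow by monotonicity.

2\. Fix $t<0$. Almost surely $\sum Z_j^2<\infty$, so only finitely many $Z_j$ lie below $t$. Each of these indices eventually belongs to $\widehat{\mathcal S}_{k,n}$, and $\mu_{j,n}\to\infty$ unless $j\in I_0$. Hence $P(W_{k,n}<t)\to P(W_0<t)$, and Theorem 1 gives the first claim.

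For the second, let $j_n$ be the last index with $p(j_n)\ge n^{-3/4}$. Then $p(j_n+l)=n^{-3/4+o(1)}$ for $0\le l\le k$. Thus $P(j_n\in\widehat{\mathcal S}_{k,n})\to1$ and $\sqrt n\operatorname E|\nabla^k\widehat p_n(j_n)|\to0$. It follows that $T_{k,n}\vee0\to0$ in probability. ∎

### Proof of Proposition 1

1\. For fixed $j$, the Central Limit Theorem gives $P(j\in\widehat I_{0,n})\to\mathbf 1_{\{j\in I_0\}}$. The empirical covariances are consistent, and $\operatorname E\sum_{|j|>K}\widehat\sigma_j^2\le4^kP(|X_1|>K-k)$. Applying Chebyshev's inequality to the indices $|j|>K$ and letting $K\to\infty$, we find that, for each $t<0$,
$$P\Big(\min_{j\in\widehat I_{0,n}}\widehat Z_j<t\ \Big|\ X_1,\dots,X_n\Big)\overset P\to P(W_0<t).$$
The limit is continuous on $(-\infty,0)$, because a negative infimum is attained and no $Z_j$ has atoms. Its left limit at $0$ is at least $1/2$. For small $\eta>0$, choose $t_\pm<0$ with $P(W_0<t_\pm)=\alpha\pm\eta$. With probability tending to one, $t_-\le\widehat t_{\alpha,n}\le t_+<-x_n/\sqrt n$. Corollary 1 concludes the proof.

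2\. Since $\sum_j\widehat\sigma_j^2\le4^k$, we have $\widehat t_{\alpha,n}\ge-2^k/\sqrt\alpha$, whereas $\widehat T_{k,n}\to-\infty$ in probability. ∎

### Lemmas for a Poisson model

We now consider sequences, indexed by $n$, of $k$-monotone p.m.f.s, of values of $\mathcal E$ with $n\delta=O(1)$, and of thresholds $x\to\infty$. Probabilities are conditional on $\mathcal E$. The abbreviation w.h.p. means with probability tending to one. Put $N_i=n\widehat p_n(i)$, $\lambda_i=np(i)$ and
$$D_j=\sum_la_lN_{j+l},\quad V_j=\sum_la_l^2N_{j+l},\quad\nu_j=\sum_la_l\lambda_{j+l},\quad w_j^2=\sum_la_l^2\lambda_{j+l}.$$
Note that $0\le\nu_j\le w_j^2$ and $n\widehat\sigma_j^2=V_j-D_j^2/n$.

Fix $R\in\mathbb N$, and let $\xi_{i,r}$, $r\le R$, be independent standard Gaussian multipliers. We realise $R$ conditionally independent copies of $(\widehat Z_j)$ as
$$\sqrt n\,\widehat Z_{j,r}=\sum_la_l\sqrt{N_{j+l}}\,\xi_{j+l,r}-\frac{D_j}{\sqrt n}\sum_i\sqrt{N_i/n}\;\xi_{i,r}.\tag{3}$$

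Take an i.i.d. sequence from $p'$. Then $N$ counts its first $n-2$ terms, together with $X_{(1)}$ and $X_{(n)}$. Let $N'$ count its first $n'$ terms, with $n'\sim\mathrm{Poi}(n(1-\delta))$ independent, together with an independent Poisson sample of intensity $n\delta p''$. By (1), the $N_i'$ are independent $\mathrm{Poi}(\lambda_i)$ variables. Define $D_j'$ and $V_j'$ from $N'$, and put
$$Z'_{j,r}=\sum_la_l\sqrt{N'_{j+l}}\,\xi_{j+l,r},\qquad e_j=n^{-1/10}(1+w_j)+\sqrt x\,\mathbf 1_{\{j\text{ is an end window}\}}.$$
The *end windows* are the first and last elements of $\widehat{\mathcal S}_{k,n}$.

**Lemma 5.** *Let $J\in\widehat{\mathcal S}_{k,n}$, possibly undefined, be a function of the multipliers and of only one of $N$, $N'$. Suppose that $\nu_J\le z_nw_J$ or $D_J<0$ whenever $J$ is defined. Then, w.h.p., either $J$ is undefined or*
$$|D_J-D_J'|\vee|\sqrt{V_J}-\sqrt{V_J'}|\vee\max_{r\le R}|\sqrt n\,\widehat Z_{J,r}-Z'_{J,r}|\le e_J .$$

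*Proof.* The points not taken from the i.i.d. sequence number $O_P(1)$. They affect only the end windows, where they change each quantity by $O_P(1)=o_P(\sqrt x)$. We disregard them from now on.

W.h.p. $|n'-(n-2)|\le n^{3/5}$, the multipliers at occupied cells are bounded by $\log n$, and for all $j$
$$|D_j-\nu_j|\le(1+w_j)\log^2n,\qquad V_j\le(1+w_j)^2\log^2n,$$
and likewise for $D_j'$ and $V'_j$. Indeed, Bernstein's inequality covers the $O(n^3)$ windows with $w_j>1/n$. The probability that one of the other windows holds two points is at most $C\sum w_j^4=O(1/n)$. On this event, $\nu_J\le C(1+w_J)\log^2n$.

Condition on $n'$, on the multipliers and on the counts that determine $J$. The other sample is obtained by adding at most $n^{3/5}$ independent draws, or by deleting at most that many points at random. The expected number of changes in window $J$, and the second moment of the change in $D_J$, are thus $O(n^{-2/5}(1+w_J)^2\log^2n)$.

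By Markov's inequality, w.h.p. $D_J$ and each $\sqrt{N_{J+l}}$ change by at most $n^{-1/6}(1+w_J)$. The last term of (3) is $O_P(n^{-1/2}(1+w_J)\log^2n)$. The claim follows. ∎

The cumulant generating functions of $\nu_j-D_j'$ and $-Z'_{j,r}$ are, respectively,
$$\phi(\theta)=\sum_l\lambda_{j+l}(e^{-\theta a_l}-1+\theta a_l),\qquad\psi(\theta)=\sum_l\lambda_{j+l}(e^{\theta^2a_l^2/2}-1).$$
The following is the usual tilting argument.

**Lemma 6.** *Let $Y$ be one of these two variables, with cumulant generating function $\chi$. Suppose that $u=x/w_j\to\infty$, $u=o(w_j)$ and $x'=x+o(w_j^2/x)$. Then*
$$P(Y>x')\sim\frac1{u\sqrt{2\pi}}\exp\Big(-\sup_\theta\{\theta x-\chi(\theta)\}\Big).$$
*The supremum is $(1+o(1))u^2/2$, and it is attained at some $\theta\sim x/w_j^2$.*

*Proof.* We have $\chi''(\theta)=w_j^2(1+O(\theta))$ near zero. Hence the solution of $\chi'(\theta)=x'$ satisfies $\theta\sim x/w_j^2\to0$. Under the law tilted by $\theta$, the variable $Y$ is a sum of $\lceil w_j^2\rceil$ i.i.d. terms with variance tending to one and bounded third absolute moment. By the Berry–Esseen theorem, with $\tilde u=\theta\sqrt{\chi''(\theta)}\sim u$,
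$$P(Y>x')=e^{\chi(\theta)-\theta x'}\{e^{\tilde u^2/2}\bar\Phi(\tilde u)+O(1/w_j)\}.$$
Here $1/w_j=o(1/u)$, and replacing $x'$ by $x$ changes the supremum by $o(1)$. ∎

### Proof of Theorem 3, points 1 and 2

Put
$$F(x)=P\Big(\min_{j\in\widehat{\mathcal S}_{k,n}}D_j<-x\Big),\qquad\widehat F(x)=P\Big(\min_{j\in\widehat I_{0,n}}\sqrt n\,\widehat Z_j<-x\ \Big|\ N\Big).$$
We shall prove that, for each fixed $R$ and every sequence as above with $x\ge x_n$,
$$\operatorname E(1-\widehat F(x))^R\le(1-F(x))^R+o(1).\tag{4}$$
As the sequence is arbitrary, (4) then holds uniformly in $p$, in $x\ge x_n$ and in bounded $n\delta$.

**Step 1: (4) implies the result.** The test rejects when $\min_j D_j<-\widehat x$, where $\widehat x=x_n\vee(-\sqrt n\,\widehat t_{\alpha,n})$ satisfies $\widehat F(\widehat x)\le\alpha$. Fix a small $\eta>0$, and let $x^*$ be the smallest $x\ge x_n$ with $F(x)\le\alpha+\eta$. For $x_n\le x<x^*$, Markov's inequality and (4) give
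$$P(\widehat x\le x)\le P(\widehat F(x)\le\alpha)\le\Big(\frac{1-\alpha-\eta}{1-\alpha}\Big)^R+o(1).$$
The same bound holds for $P(\widehat x<x^*)$, and the rejection probability is at most $F(x^*)+P(\widehat x<x^*)$. Recall that $n\delta$ is tight. Letting $R\to\infty$ and then $\eta\to0$ gives $\limsup\alpha_{k,n}(x_n)\le\alpha$. The reverse inequality follows from Proposition 1, applied to a uniform p.m.f.

**Step 2: discarding windows.** For $j\in\widehat{\mathcal S}_{k,n}$ define
$$A_j=\{D_j'<-x+e_j\},\qquad B_{j,r}=\{Z'_{j,r}<-x-e_j\}\cap E_j,$$
where $E_j=\{D_j'+e_j\le0.9\,z_n(\sqrt{V_j'}-e_j)\}$. Lemma 5, applied to the first window with $D_j<-x$, gives $F(x)\le P(\bigcup_jA_j)+o(1)$.

Windows of zero mass can be ignored. For the others put
$$\ell_j=\max_l\lambda_{j+l},\qquad\omega_j=1-\min_l\lambda_{j+l}/\ell_j,\qquad y_j=\frac{x^2}{w_j^2+x}.$$
Then $\ell_j\le w_j^2\le4^k\ell_j$ and $\nu_j\le2^k\ell_j\omega_j$.

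We now use the shape constraint. A sequence has at most one more sign change than its difference. Hence $\nabla^1p$ has at most $k-1$ sign changes on $\mathcal S_1$, and $p$ consists of at most $k$ monotone pieces on $\mathcal S$. The total variation of $i\mapsto\lambda_i\wedge2\ell$ on $\mathcal S$ is therefore at most $2k\ell$. Each increment lies in at most $k$ windows, so
$$\#\{j:\ell<\ell_j\le2\ell,\ \omega_j\ge\omega\}\le2k^2/\omega\qquad(\ell,\omega>0).\tag{5}$$

Fix an integer $K>k$. Bernstein's inequality reads
$$P(D_j'-\nu_j<-v)\le\exp\{-v^2/(2w_j^2+2^kv)\}.\tag{6}$$
If $y_j>K$, then $w_j<x$, so $e_j\le x/2$ for large $n$, and
$$P(A_j)\le C(1\wedge\ell_j)e^{-c_0y_j}\tag{7}$$
for some $c_0>0$. For $\ell_j\ge1$ this follows from (6). For $\ell_j<1$, the event $A_j$ requires $s=\lceil x/2^{k+1}\rceil$ points in the window, which has probability at most $((k+1)\ell_j)^s/s!$.

We discard three classes of windows.

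(a) *Windows with $\nu_j>\frac34z_nw_j$.* For large $n$ they have $\ell_j\ge1$ and $\omega_j\ge\ell_j^{-1/2}$. By (5), only $O(\sqrt\ell)$ of them have $\ell_j\le\ell$. Also $e_j-x\le o(\nu_j)$ and $z_n^2\sim2\log n$. If $\ell_j\ge\log^2n$, (6) gives $P(A_j)\le n^{-9/16+o(1)}$. In all cases it gives $P(A_j)\le n^{-c}$, because $\nu_j\le w_j^2$. As $\ell_j\le n$, the total is $O(n^{-1/16+o(1)}+n^{-c}\log n)=o(1)$.

(b) *Windows with $y_j>(2/c_0)\log n$.* By (7) and $\sum_j\ell_j\le(k+1)n$, the total is $o(1)$.

(c) *Windows with $y_j>K$ that are end windows or have $\omega_j>1/y_j$.* When $\ell<\ell_j\le2\ell$ we have $y_j\asymp y(\ell):=x^2/(\ell+x)$. By (5) and (7), the total is at most
$$C\sum_{\ell\in2^{\mathbb Z}:\,y(\ell)>K}(1\wedge\ell)\,y(\ell)e^{-cy(\ell)}.$$
The terms with $\ell\ge x$ contribute at most $Ce^{-cK}$. The others contribute $O(xe^{-cx}\log x)=o(1)$.

Next, discard the windows lying in $k$ consecutive residue classes modulo $K$. By averaging, these classes can be chosen so that they contain the first occurring $A_j$, among the windows left after (a)–(c), with probability at most $k/K$.

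The retained windows form blocks $\mathcal B$ of at most $K$ windows, and different blocks involve disjoint cells. Put
$$\pi_{\mathcal B}=P\Big(\bigcup_{j\in\mathcal B}A_j\Big),\qquad\beta_{\mathcal B}=P\Big(\bigcup_{j\in\mathcal B}\bigcup_{r\le R}B_{j,r}\Big).$$
By independence of the blocks,
$$\prod_{\mathcal B}(1-\pi_{\mathcal B})\le1-F(x)+k/K+Ce^{-cK}+o(1).\tag{8}$$
Apply Lemma 5 to the first retained window $J$ for which some $B_{J,r}$ occurs. If $J$ exists, then w.h.p. $\sqrt n\,\widehat Z_{J,r}<-x$ and $D_J\le0.9z_n\sqrt{V_J}$. For large $n$, the last inequality implies $J\in\widehat I_{0,n}$. Thus
$$\operatorname E(1-\widehat F(x))^R\le\prod_{\mathcal B}(1-\beta_{\mathcal B})+o(1).\tag{9}$$

We claim that, uniformly over the blocks,
$$\beta_{\mathcal B}\ge(1-o(1))\{1-(1-\pi_{\mathcal B})^R\}.\tag{10}$$
For $\gamma_i,\epsilon\in[0,1]$, thinning independent events shows that $\prod(1-(1-\epsilon)\gamma_i)\le\prod(1-\gamma_i)+\epsilon$. Hence (8)–(10) give (4) on letting $K\to\infty$.

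To prove (10), take any sequence of blocks. After passing to a subsequence, the pattern of the block is fixed, all correlations converge, and $y_j$, $x/w_j$ and $x/\ell_j$ converge in $[0,\infty]$ for each window.

**Step 3: some $y_j$ stays bounded.** Let $\mathcal B_0$ be the set of such windows. They satisfy $w_j\to\infty$, $x=O(w_j)$ and $e_j=o(w_j)$. Hence $((D_j'-\nu_j)/w_j)_{j\in\mathcal B_0}$ converges in law to a centred Gaussian vector $Y$ with unit variances. By Chebyshev's inequality, the conditional covariance of $(Z'_{j,r}/w_j)_{j\in\mathcal B_0}$ given $N'$ converges in probability to that of $Y$. Also $P(E_j)\to1$, because $\nu_j\le\frac34z_nw_j$.

Let $\gamma=P(\exists j\in\mathcal B_0:Y_j<-\lim x/w_j)>0$. Then $\liminf\beta_{\mathcal B}\ge1-(1-\gamma)^R$. On the other hand, $\nu_j\ge0$ and (7) give $\limsup\pi_{\mathcal B}\le\gamma$. This proves (10) in this case.

**Step 4: all $y_j\to\infty$.** Now no window is an end window, $\omega_j\le1/y_j$, and $y_j=O(\log n)$. Call a window *dense* if $x/\ell_j\to0$, and *sparse* otherwise. We show that:

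- (i) for dense $j$, $P(A_j)\le(1+o(1))P(B_{j,1})$;
- (ii) for dense $i,j$ and $(i,r)\ne(j,r')$, $P(B_{i,r}\cap B_{j,r'})=o(\beta_{\mathcal B})$;
- (iii) for sparse $j$, $P(A_j)=o(P(B_{j,1}))$.

Bonferroni's inequality then gives $R\sum_{j\in\mathcal B}P(A_j)\le(1+o(1))\beta_{\mathcal B}$, which implies (10).

*Proof of (i) and (ii).* For a dense window $u^2=x^2/w_j^2\sim y_j$, and Lemma 6 applies with $x'=x\pm e_j$. Let $\theta\sim x/w_j^2$ be the maximiser for $\psi$. Since $\cosh v\le e^{v^2/2}$ and $\sum_la_l=0$,
$$\phi(\theta)\le\psi(\theta)-\ell_j\sum_l\sinh(\theta a_l)+O(\omega_j\ell_j\theta^3).$$
The last term is $O(\omega_jy_j\theta)=o(1)$. If $k\not\equiv2\pmod4$, the middle term is non-positive by Lemma 4. If $k\equiv2\pmod4$, it is $O(\ell_j\theta^3)=O(y_j^2/x)=o(1)$, because $x/\log^2n\to\infty$. Using $\nu_j\ge0$ and Lemma 6, we get
$$P(A_j)\le(1+o(1))\,P(Z'_{j,1}<-x-e_j),\qquad P(Z'_{j,1}<-x-e_j)=e^{-(1+o(1))u^2/2}.\tag{11}$$

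Let $Y$ be a fixed linear combination of the $Z'_{i,r}$ and $D_i'-\nu_i$ over dense windows meeting window $j$, with variance $v^2\asymp w_j^2$. Its cumulant generating function is $v^2\theta^2/2+O(w_j^2\theta^3)$. For fixed $a>0$, Chernoff's bound gives
$$P(Y>ax)\le\exp\{-(1+o(1))a^2x^2/(2v^2)\}.\tag{12}$$

If $E_j$ fails, there are two possibilities. Either $\sqrt{V_j'}<0.95w_j$, which has probability at most $e^{-cw_j^2}$. Or $D_j'-\nu_j>0.1z_nw_j\ge c_1x$, for some constant $c_1>0$. In the second case apply (12) to $-Z'_{j,1}+c_1(D_j'-\nu_j)$, whose variance is $(1+c_1^2)w_j^2$, with $a=1+c_1^2$. This gives
$$P(Z'_{j,1}<-x,\ E_j^c)\le e^{-cw_j^2}+e^{-(1+c_1^2+o(1))u^2/2}.$$
The right-hand side is negligible compared with the second probability in (11), and (i) follows.

In (ii), disjoint windows give independent events of vanishing probability. For overlapping windows $w_i\sim w_j$. The correlation of $Z'_{i,r}$ and $Z'_{j,r'}$ tends to $\varrho=0$ if $r\neq r'$, and to $\varrho=\sum_la_la_{l+|i-j|}/\sum_la_l^2\in(-1,1)$ if $r=r'$. By (12) with $a=2$, the intersection has probability at most $e^{-(1+o(1))u^2/(1+\varrho)}=o(P(B_{j,1}))$.

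*Proof of (iii).* A sparse window has $x\asymp y_j=O(\log n)$. It can therefore occur only in point 1 of the theorem, and it has $e_j\to0$.

Suppose first that $x/\ell_j\to\kappa\in(0,\infty)$. Let $h(v)=v\log v-v+1$, and
$$\Gamma_\pm=\sup_{\theta\ge0}\Big\{\theta\kappa-\sum_l(e^{\pm\theta a_l}-1)\Big\}.$$
Chernoff's bound gives $\log P(A_j)\le-(\Gamma_-+o(1))\ell_j$, and Lemma 4 gives $\Gamma_+\le\Gamma_-$. Let $\theta_\pm$ be the maximisers and $g_l^\pm=e^{\pm\theta_\pm a_l}$. Then $\sum_la_lg_l^\pm=\pm\kappa$ and $\Gamma_\pm=\sum_lh(g_l^\pm)$.

Write $g_l^\pm=g_l(1\pm d_l)$. Then $\sum_la_lg_l=0$ and $\sum_la_lg_ld_l=\kappa$. For $0<|d|<1$ we have $(1+d)\log(1+d)+(1-d)\log(1-d)>d^2$. Together with the Cauchy–Schwarz inequality, this yields
$$\Gamma_-\ge\frac{\Gamma_++\Gamma_-}2>\sum_lh(g_l)+\frac12\sum_lg_ld_l^2\ge\sum_lh(g_l)+\frac{\kappa^2}{2\sum_la_l^2g_l}=:\Gamma_* .$$
Consider the single configuration $N'_{j+l}=\lfloor\ell_jg_l\rfloor$. It has $|D_j'|\le2^k$ and $V_j'\to\infty$, so it belongs to $E_j$. Stirling's formula and the Gaussian tail give $\log P(B_{j,1})\ge-(\Gamma_*+o(1))\ell_j$. Since $\ell_j\to\infty$, (iii) follows.

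Suppose now that $x/\ell_j\to\infty$. The event $A_j$ needs at least $(x-1)/b$ points in the window, so $P(A_j)\le(C\ell_j/x)^{(x-1)/b}$. Consider the configuration with $s=\lceil x/(2b)\rceil$ points in one cell of coefficient $-b$ and none in the other cells. It belongs to $E_j$ and has probability at least $e^{-Cx}(\ell_j/x)^s$. Given this configuration, $Z'_{j,1}<-x-1$ has probability at least $e^{-Cx}$. Hence
$$P(A_j)/P(B_{j,1})\le e^{Cx}(\ell_j/x)^{x/(3b)}\to0 .$$
This completes the proof of points 1 and 2. ∎

### Proof of Theorem 3, point 3

Let $p$ be uniform on $\{1,\dots,d\}$, so that all $\nu_j=0$. Since $x_n=o(\log^2n)$, we can choose $d$ such that $\lambda=n/d$ satisfies
$$\max(\log^{5/2}n,\ x_n^2/\log n)\le\lambda=o(\log^3n).$$
Put $\epsilon=\sqrt\lambda/\log^{3/2}n\to0$, define $u$ by $d\,\bar\Phi(u)=\epsilon$, and let $x=uw_j$. Then $u\sim\sqrt{2\log n}$, and $x\ge x_n$ for large $n$. As before, we condition on $\mathcal E$ with $n\delta=O(1)$. Since $\lambda\to\infty$, eventually $\widehat{\mathcal S}_{k,n}=\mathcal S_k$.

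For $\theta\sim x/w_j^2$ we have $\lambda\theta^4\to0$ and $\lambda\theta^3\asymp1/\epsilon$. Thus $\psi(\theta)=w_j^2\theta^2/2+o(1)$, whereas $\phi(\theta)\ge w_j^2\theta^2/2+c/\epsilon$ by Lemma 4. For all windows but the two end ones, Lemma 6 gives
$$P(Z'_{j,1}<-x+e_j)\sim\frac\epsilon d,\qquad P(D_j'<-x-e_j)\ge(1-o(1))\frac{\epsilon\,e^{c/\epsilon}}d .$$
For the end windows, the first probability tends to zero by Chebyshev's inequality.

Therefore w.h.p. no window has $Z'_{j,1}<-x+e_j$. Lemma 5, applied to the first window with $\sqrt n\,\widehat Z_{j,1}<-x$, shows that $\operatorname E\widehat F(x)\to0$. Hence $\sqrt n\,\widehat t_{\alpha,n}\ge-x$ w.h.p.

On the other hand, there are at least $cd$ disjoint windows, and $\epsilon e^{c/\epsilon}\to\infty$. By independence, w.h.p. some window has $D_j'<-x-e_j$. Lemma 5 then gives $n\widehat\rho_{k,n}<-x$ w.h.p., so the rejection probability tends to one. ∎

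## 5 Conclusions

We have replaced the finite-support limit theorem for $T_{k,n}$ by an inequality that holds for every p.m.f. on the integers and has the exact worst-case order. We have also found the order of the margin that makes the knot-selection test uniformly valid. For monotonicity any diverging number of counts is enough, whereas for convexity the critical order is $\log^2n$.

Theorem 3 is asymptotic: it gives no rate and does not cover $x_n\asymp\log^2n$ when $k\equiv2\pmod4$. These questions, and the choice of the margin at moderate sample sizes, remain open.

## References

Andrews, D. W. K. and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. *Econometrica*, 78:119–157.

Balabdaoui, F. and Di Noia, A. (2024). Asymptotic theory for nonparametric testing of $k$-monotonicity in discrete distributions. arXiv:2407.01751.

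Balabdaoui, F., Durot, C., and Koladjo, F. (2018). Testing convexity of a discrete distribution. *Statist. Probab. Lett.*, 137:8–13.

Cárcamo, J., Cuevas, A., and Rodríguez, L.-A. (2020). Directional differentiability for supremum-type functionals: statistical applications. *Bernoulli*, 26:2143–2175.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. *Rev. Econ. Stud.*, 86:1867–1900.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.*, 31:1660–1686.

Giguelay, J. and Huet, S. (2018). Testing $k$-monotonicity of a discrete distribution. Application to the estimation of the number of classes in a population. *Comput. Statist. Data Anal.*, 127:96–115.

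Huffman, D. A. (1952). A method for the construction of minimum-redundancy codes. *Proc. IRE*, 40:1098–1101.

Komlós, J., Major, P., and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32:111–131.

Levin, B. (1981). A representation for multinomial cumulative distribution functions. *Ann. Statist.*, 9:1123–1126.

Lopes, M. E., Lin, Z., and Müller, H.-G. (2020). Bootstrapping max statistics in high dimensions: near-parametric rates under weak variance decay and application to functional and multinomial data. *Ann. Statist.*, 48:1214–1229.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Wang, H. and Ramdas, A. (2026). E-values and sequential power-one tests for monotonicity and unimodality. arXiv:2604.20612.

Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.*, 57:539–544.
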